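# Expansions of the Kullback–Leibler Divergence along Fisher–Rao Gradient Flows with and without Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\pi\propto e^{-V_*}$ be a probability measure with a possibly non-convex potential. Domingo-Enrich and Pooladian (2023) expanded the Kullback–Leibler (KL) divergence to $\pi$ along its Fisher–Rao (FR) gradient flow in powers of $e^{-t}$, and suggested that the expansion has a counterpart for the Wasserstein–Fisher–Rao flow. We find this counterpart, for the KL and Rényi divergences and any diffusion strength $\sigma\ge0$.

For an arbitrary target, under one moment condition, the KL divergence equals $\frac12e^{-2t}\operatorname{Var}_\pi(P_{\sigma t}\varphi)$ up to a relative error $O((1+\sigma t)e^{-t})$. Here $P_t$ is the Langevin semigroup and $\varphi$ is a fixed function. If $\sigma>0$ and the Langevin generator has discrete spectrum, we obtain a cumulant expansion to all orders from every initial density. For $\sigma=0$ we give necessary and sufficient conditions for the expansion at each order, which also correct the hypotheses of the original theorem.

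## 1 Introduction

Many algorithms for sampling from a density $\pi\propto e^{-V_*}$ discretize a gradient flow of $\mathrm{KL}(\cdot\|\pi)$. The Wasserstein geometry leads to the Langevin diffusion (Jordan et al., 1998). Along it the divergence decays at least like $e^{-2t/C_{\mathtt{LSI}}}$ when $\pi$ satisfies the log-Sobolev inequality (LSI)
$$\operatorname{ent}_\pi(f^2)\le 2C_{\mathtt{LSI}}\,\mathbb E_\pi|\nabla f|^2 .$$
For multimodal targets this rate can be very poor.

The Fisher–Rao (FR) geometry gives a rate that does not depend on the potential. Lu et al. (2019) proved decay like $e^{-(2-3\delta)t}$ from a warm start with $\inf\rho_0/\pi>0$. Lu et al. (2022) and Chen et al. (2023) gave bounds without a warm start. Domingo-Enrich and Pooladian (2023, Theorem 1) went from bounds to an expansion:
$$\mathrm{KL}(\rho_t^{\rm FR}\|\pi)=\tfrac12\operatorname{Var}_\pi\Big(\log\frac{\rho_0}{\pi}\Big)e^{-2t}+O(e^{-3t}).\tag{1}$$
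The higher coefficients are multiples of the cumulants of $\log(\rho_0/\pi)$, and there is a similar formula for Rényi divergences.

The FR flow cannot move particles, so samplers combine it with diffusion. This gives the Wasserstein–Fisher–Rao (WFR) flow, about which less is known. The argument of Lu et al. (2019) yields the upper bound $e^{-(2/C_{\mathtt{LSI}}+2-3\delta)t}$, up to a constant, as recorded by Crucinio and Pathiraja (2026). The latter authors prove decay of the symmetrized KL divergence like $e^{-(1+\alpha)t}$ for a class of $\alpha$-strongly log-concave targets. Exact formulas are available when both $\pi$ and $\rho_0$ are Gaussian (Liero et al., 2025; Crucinio and Pathiraja, 2025).

An upper bound, even with the best exponent, does not identify the leading term of a given trajectory, let alone the later terms. The proof of (1) does, but it relies on a closed formula for the flow that is lost when diffusion is added. We ask whether the expansion survives, and which assumptions it needs.

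### 1.1 Main contributions

We weight the diffusion by $\sigma\ge0$, so that $\sigma=0$ is the FR flow and $\sigma=1$ is the usual WFR flow.

1. **The leading term for any target** (Theorem 1). If $\pi/\rho_0$ has a finite moment of some positive order under $\pi$, then
$$\mathrm{KL}(\rho_t\|\pi)=\tfrac12e^{-2t}\operatorname{Var}_\pi(P_{\sigma t}\varphi)\,\big(1+O((1+\sigma t)e^{-t})\big).$$
No functional inequality, curvature bound or warm start is needed. For $\sigma=0$ this is (1).

2. **All orders** (Theorem 2). If $\sigma>0$ and the Langevin generator has discrete spectrum, for instance under an LSI, the whole cumulant series extends to the WFR flow, from every initial density. Its exponents are sums of the numbers $1+\sigma\lambda_k$, where the $\lambda_k$ are the nonzero eigenvalues. Its coefficients are polynomials in $t$ given by a recursion.

3. **Exact hypotheses for $\sigma=0$** (Theorem 3). The expansion holds to order $n$ if and only if $\log(\rho_0/\pi)\in L^n(\pi)$. The assumptions under which (1) was stated, which were conjectured to be unavoidable, are neither necessary nor sufficient.

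The cumulant representation comes from Domingo-Enrich and Pooladian (2023). Dirichlet quotients and expansions with polynomial coefficients are classical tools for parabolic equations (Agmon and Nirenberg, 1967; Foias and Saut, 1984, 1987; Ghidaglia, 1986). The difficulty here is that $\rho_t/\pi$ need not be bounded above or away from zero at any time, and the nonlinearity $f\log f$ fails to be Lipschitz at both ends. We handle this with moments whose order grows like $e^t$, and with a quotient that treats the two ends differently.

**Notation.** We write $\langle f\rangle=\int f\,d\pi$, $\|\cdot\|_p$ for the norm of $L^p=L^p(\pi)$, and $\|\cdot\|=\|\cdot\|_2$. Constants may depend on $\pi,\rho_0,\sigma$ and the fixed exponents in an estimate, but not on $t$. We write $v=\tilde O(e^{-\gamma t})$ if $\|v_t\|_p=O(e^{-(\gamma-\delta)t})$ as $t\to\infty$ for every $p<\infty$ and $\delta>0$.

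## 2 Background

### 2.1 Definitions

The state space is $\mathbb R^d$ or a flat torus, $V_*$ is measurable and locally bounded, and $\rho_0$ is a probability density. For $1<q<\infty$ put
$$\mathcal R_q(\rho\|\pi)=\frac1{q-1}\log\langle(\rho/\pi)^q\rangle,\qquad \mathcal R_1=\mathrm{KL},\qquad \chi^2=e^{\mathcal R_2}-1 .$$

Let $A\ge0$ be the self-adjoint operator on $L^2$ associated with the Dirichlet form $\langle|\nabla f|^2\rangle$. For smooth potentials, $A=-\Delta+\nabla V_*\cdot\nabla$. Its kernel consists of the constants, and $P_t=e^{-tA}$ is a symmetric Markov semigroup. We set
$$B=I+\sigma A .$$

### 2.2 Gradient flows of the Kullback–Leibler divergence

The flow we study is
$$\partial_t\rho_t=\sigma\nabla\cdot\Big(\rho_t\nabla\log\frac{\rho_t}\pi\Big)-\rho_t\Big(\log\frac{\rho_t}\pi-\mathrm{KL}(\rho_t\|\pi)\Big).$$
The last term only restores the mass. Thus $\rho_t=f_t\pi/\langle f_t\rangle$, where
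$$\partial_tf_t=-\sigma Af_t-f_t\log f_t,\qquad f_0\propto\rho_0/\pi .\tag{2}$$
The scale of $f_0$ does not affect $\rho_t$, because $\exp(ce^{-t})f_t$ solves (2) whenever $f_t$ does.

Solutions are understood in the mild sense: $f\ge0$ is continuous in $L^1$, $f\log f\in L^1([0,T];L^1)$ for all $T$, and Duhamel's formula holds. For $\sigma=0$ the solution is the annealing path $f_t=f_0^{e^{-t}}$. The next proposition, proved in Appendix A, records what remains of this identity for $\sigma>0$.

**Proposition 1.** *For each nonnegative $f_0\in L^1$, equation (2) has a unique solution. It satisfies $f_t\ge P_{\sigma t}\min(f_0,1)$, and*
$$\big\langle f_t^{\,pe^{t-s}}\big\rangle\le\langle f_s^{\,p}\rangle\qquad\text{for } t\ge s\ge0\text{ and } p\in(-\infty,0)\cup[1,\infty).\tag{3}$$

The function $u=f-1$ solves
$$\partial_tu=-Bu-N(u),\qquad N(u)=(1+u)\log(1+u)-u=u^2\int_0^1\frac{1-s}{1+su}\,ds.\tag{4}$$
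Since $\log(1+u)\le u$, we have $N(u)\le u\log(1+u)$. The integral shows that $0\le N(u)\le u^2$ for $u\ge-1$. It also shows that, on $(0,\infty)$, $N(u)/u$ increases and $N(u)/u^2$ decreases.

### 2.3 Cumulants and exponential series

Let $\kappa_n(Z)$ be the $n$th cumulant of $Z$ under $\pi$. The joint cumulant $\kappa(Z_1,\dots,Z_n)$ is the symmetric multilinear form with $\kappa(Z,\dots,Z)=\kappa_n(Z)$. Put
$$c_n(q)=\frac{q^n-q}{(q-1)\,n!}\quad(q>1),\qquad c_n(1)=\frac{n-1}{n!}.$$

For the rest of this subsection, suppose that $\sigma>0$ and $A$ has compact resolvent, with distinct eigenvalues $0=\lambda_0<\lambda_1<\cdots$. Let $S$ be the set of finite nonempty sums, with repetition, of the numbers $1+\sigma\lambda_k$, $k\ge1$. Bounded subsets of $S$ are finite, and $\min S>1$.

Let $Q_\mu$ be the orthogonal projection onto $\ker(B-\mu)$. Let $G_\mu$ be the inverse of $B-\mu$ on the orthogonal complement of this kernel, extended by zero. Both operators preserve the algebra $\mathcal X=\bigcap_{p<\infty}L^p$, which contains all eigenfunctions (Lemma 2 in Appendix A).

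We use formal series $W=\sum_{\mu\in S\cup\{0\}}W_\mu(t)e^{-\mu t}$, where each $W_\mu$ is a polynomial with coefficients in $\mathcal X$. They can be multiplied and, when $W_0=0$, substituted into power series. We write $v\sim W$ if
$$v_t-\sum_{\mu<\gamma}W_\mu(t)e^{-\mu t}=\tilde O(e^{-\gamma t})\qquad\text{for every }\gamma .$$
By Hölder's inequality, this relation respects products.

Given $\xi_\mu\in\ker(B-\mu)$ for $\mu\in S$, define recursively
$$F_\mu=-\sum_{j\ge2}\frac{(-1)^j}{j(j-1)}\sum_{\mu_1+\dots+\mu_j=\mu}U_{\mu_1}\cdots U_{\mu_j},$$
$$U_\mu(t)=\xi_\mu+\int_0^tQ_\mu F_\mu(s)\,ds+\sum_{i\ge0}(-1)^iG_\mu^{i+1}\partial_t^iF_\mu(t).\tag{5}$$
Here the $\mu_i$ range over $S$, and all sums are finite. By construction,
$$\partial_tU_\mu+(B-\mu)U_\mu=F_\mu ,$$
so $U=\sum_{\mu\in S}U_\mu e^{-\mu t}$ is a formal solution of (4). Finally, define polynomials $H_\mu$ by
$$H=\log(1+U)=\sum_{\mu\in S}H_\mu(t)e^{-\mu t}.\tag{6}$$

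## 3 Main results

We use the following conditions.

- **(M)** $\langle(\pi/\rho_s)^\varepsilon\rangle<\infty$ for some $s\ge0$ and $\varepsilon>0$.
- **(D)** $\sigma>0$ and $A$ has compact resolvent.
- **(N)** $0<\chi^2(\rho_s\|\pi)<\infty$ for some $s\ge0$.

If $\sigma>0$ and $\pi$ satisfies an LSI, then (M) and (D) hold for every initial density (Lemma 3). Condition (D) also holds when $V_*$ is $C^2$ and $\frac12|\nabla V_*|^2-\Delta V_*\to\infty$, as for $V_*=(1+|x|^2)^{\alpha/2}$ with $\alpha>1$.

Condition (N) serves only to show that the leading coefficient is nonzero. By (3), $\chi^2(\rho_t\|\pi)$ is finite for $t\ge\log2$. So (N) can fail only if $\rho_t=\pi$ for all such $t$.

For comparison, Domingo-Enrich and Pooladian assume **(A1)** $V_*\in L^1(\pi)$ and **(A2)** $\inf\rho_0/\pi^{1+\alpha}>0$ for some $\alpha\ge0$. Their proof uses $\int\pi^{1-\delta}dx<\infty$ for small $\delta>0$, which does not follow from (A1). That condition and (A2) together imply (M) with $s=0$.

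**Theorem 1.** *Let $\sigma\ge0$ and assume (M). There is $\varphi\in L^2$ with $\langle\varphi\rangle=0$ such that, for every $q\in[1,\infty)$, as $t\to\infty$,*
$$\mathcal R_q(\rho_t\|\pi)=\frac q2\,e^{-2t}\operatorname{Var}_\pi(P_{\sigma t}\varphi)\,\Big(1+O\big((1+\sigma t)e^{-t}\big)\Big).\tag{7}$$
*Under (N), $\varphi\ne0$, and $\rho_t/\pi-1$ equals $e^{-t}P_{\sigma t}\varphi$ up to a relative error $o(1)$ in $L^2$. If $\sigma=0$, then $\varphi=\log\frac{\rho_0}\pi-\langle\log\frac{\rho_0}\pi\rangle$.*

**Remark 1.** Under (M) and (N), the spectral theorem gives $-t^{-1}\log\mathcal R_q(\rho_t\|\pi)\to2(1+\sigma\lambda)$ for some $\lambda$ in the spectrum of $A$. In particular, superexponential convergence is impossible. If $\sigma>0$, then $e^{2t}\mathcal R_q(\rho_t\|\pi)\to0$ even when $A$ has no spectral gap.

**Theorem 2.** *Assume (D), and let $\rho_0$ be any probability density. There are $\xi_\mu\in\ker(B-\mu)$, $\mu\in S$, such that, with $H_\mu$ given by (5) and (6), for every $q\in[1,\infty)$,*
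$$\mathcal R_q(\rho_t\|\pi)\sim\sum_{\mu\in S}e^{-\mu t}\sum_{n\ge2}c_n(q)\sum_{\mu_1+\dots+\mu_n=\mu}\kappa\big(H_{\mu_1}(t),\dots,H_{\mu_n}(t)\big).\tag{8}$$
*Under (M) and (N), the $\xi_\mu$ are not all zero. If $\nu$ is the least index with $\xi_\nu\neq0$, then*
$$\mathcal R_q(\rho_t\|\pi)=\frac q2\sum_{\substack{\mu\in S\\ \nu\le\mu\le3\nu/2}}\|\xi_\mu\|^2e^{-2\mu t}+\frac{q\,(3+(q-2)\nu)}{6\nu}\langle\xi_\nu^3\rangle e^{-3\nu t}+o(e^{-3\nu t}).\tag{9}$$

**Remark 2.** Formally setting $\sigma=0$ and $H=e^{-t}\varphi$ in (8) returns the series of Domingo-Enrich and Pooladian. For $\sigma>0$, the functions $\varphi$ and $\xi_\mu$ are limits along the flow, and we have no closed formula for them in terms of $\rho_0$. The series (8) is asymptotic; we do not claim that it converges.

**Theorem 3.** *Let $\sigma=0$, $q\in[1,\infty)$ and $Y=\log(\rho_0/\pi)\in[-\infty,\infty)$. For each integer $n\ge2$, the following are equivalent.*

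*(i) $Y\in L^n$.*

*(ii) $\mathcal R_q(\rho_t\|\pi)=\sum_{j=2}^{n-1}a_je^{-jt}+O(e^{-nt})$ for some real numbers $a_j$.*

*When they hold,*
$$\mathcal R_q(\rho_t\|\pi)=\sum_{j=2}^nc_j(q)\kappa_j(Y)e^{-jt}+o(e^{-nt}).$$
*Moreover, $\mathcal R_q(\rho_t\|\pi)$ equals a convergent series $\sum_{j\ge2}a_je^{-jt}$ for all large $t$ if and only if (M) holds.*

### 3.1 Proof of Theorem 1

Write $h_t=\log f_t$ and $g_t=e^th_t$. Constants form the slowest mode of $B$, but they do not affect $\rho_t$. We first remove this mode by choosing the scale of $f_0$.

**Proposition 2.** *Assume (M) or (D). Then $u=\tilde O(e^{-t})$, and there is a unique scale of $f_0$ for which $e^t\langle u_t\rangle\to0$. With this scale,*
$$\langle u_t\rangle=\int_t^\infty e^{s-t}\langle N(u_s)\rangle\,ds.\tag{10}$$
*Under (M), there is also $a>0$ such that, for large $t$,*
$$\langle e^{a|g_t|}\rangle\le C,\qquad\|u_t\|_4\le Ce^{-t}.\tag{11}$$

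*Proof.* Start with $\langle f_0\rangle=1$. By (3), $\langle e^{g_t}\rangle\le1$.

Under (M), inequality (3) with $p=-\varepsilon$ bounds $\langle\exp(-\varepsilon e^{-s}g_t)\rangle$ for $t\ge s$. This gives the first bound in (11). Since $|u|\le|h|e^{|h|}$, we get $\|u_t\|_p=O(e^{-t})$ for every $p<\infty$. Under (D), the bound $u=\tilde O(e^{-t})$ is Lemma 4.

In both cases $\frac{d}{dt}(e^t\langle u_t\rangle)=-e^t\langle N(u_t)\rangle$ is integrable at infinity, so $e^t\langle u_t\rangle$ has a limit. Replacing $f_t$ by $\exp(ce^{-t})f_t$ adds $c$ to this limit and to $g_t$, and preserves the bounds. Exactly one $c$ makes the limit zero, and integration then gives (10). ∎

We keep this scale from now on. If (N) fails, Theorem 1 holds with $\varphi=0$, so assume (M) and (N). Put
$$\ell(t)=\|u_t\|,\qquad y(t)=\max\Big(0,\log\frac{e^{-t}}{\ell(t)}\Big),\qquad\eta(t)=(1+\sigma t)e^{-t}.$$
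The next estimate controls the nonlinearity relative to $\ell$, with only a logarithmic loss.

**Proposition 3.** *For each $b\ge0$ and all large $t$ with $\ell(t)>0$,*
$$\|u\,h\,e^{b|h|}\|\le Ce^{-t}(1+y)\exp(Cbye^{-t})\,\ell .$$
*In particular, $\|N(u)\|\le Ce^{-t}(1+y)\ell$.*

*Proof.* Let $R=8y/a$. The set $\{|g|\le R\}$ contributes at most $Re^{-t}\exp(bRe^{-t})\ell$.

Once $be^{-t}\le a/16$, we have $g^4e^{4b|h|}\mathbf 1_{|g|>R}\le Ce^{a|g|}e^{-aR/2}$. By Hölder's inequality and (11), the set $\{|g|>R\}$ therefore contributes at most
$$C\|u\|_4\,e^{-t}e^{-aR/8}\le Ce^{-2t}e^{-y}\le Ce^{-t}\ell .$$
The last claim follows from $0\le N(u)\le uh$. ∎

To use this estimate we need a lower bound on $\ell$. The usual Dirichlet quotient $\langle uBu\rangle/\ell^2$ leads only to an inequality of the type $y''\lesssim e^{-2t}y^2$, which allows blow-up. We instead include the nonlinearity on $\{u>0\}$ in the quotient. What remains is bounded by $|u|$.

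**Proposition 4.** *For large $t$ we have $\ell(t)>0$ and $y(t)\le C(1+\sigma t)$. Moreover, $-(\log\ell)'$ converges to a finite limit $\nu\ge1$.*

*Proof.* Let $s$ be as in (N). By (3) with $p=2$, $N(u)$ is locally bounded in $L^2$ on $(s,\infty)$. Maximal regularity for self-adjoint operators (Brezis, 1973, Chapter III) shows that, on this interval, $u\in H^1_{\rm loc}(L^2)$, $Bu\in L^2_{\rm loc}(L^2)$, and $\|B^{1/2}u\|^2$ is locally absolutely continuous with derivative $2\langle Bu\,\partial_tu\rangle$. The computations below hold for almost every $t$.

Split $N(u)=N_+(u)+r$, where $N_+(u)=N(u)\mathbf 1_{u>0}$ and $r=N(u)\mathbf 1_{u<0}$. Since $u\ge-1$, we have $0\le r\le|u|$. Let $\Phi(u)=\int_0^uN_+$. The two monotonicity properties after (4) give
$$2\Phi(u)\le uN_+(u)\le3\Phi(u).$$

By $L^1$-continuity, $\ell>0$ on some maximal interval $(s,t_*)$. On it define
$$\Lambda=\frac{\|B^{1/2}u\|^2+2\langle\Phi(u)\rangle}{\ell^2}\ge1,\qquad w=Bu+N_+(u),\qquad z=w-\Lambda u .$$
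Then $\partial_tu=-w-r$ and
$$\Lambda\ell^2\le\langle uw\rangle\le\tfrac32\Lambda\ell^2 .$$
In particular $\langle uz\rangle\ge0$.

The numerator of $\Lambda$ has derivative $2\langle w\,\partial_tu\rangle$. The chain rule applies to $\langle\Phi(u)\rangle$ because $N_+(u)\partial_tu$ is integrable in space, locally in time. Hence
$$\ell^2\Lambda'=2\langle z\,\partial_tu\rangle=-2\|z\|^2-2\Lambda\langle uz\rangle-2\langle rz\rangle\le\tfrac12\|r\|^2.\tag{12}$$
Since $ru\le0$, we also have
$$-(\log\ell)'=\frac{\langle u(w+r)\rangle}{\ell^2}\le\tfrac32\Lambda.\tag{13}$$

We apply (12) twice. First, $\|r\|\le\ell$ gives $\Lambda'\le\frac12$. By (13), $\ell$ cannot vanish in finite time, so $t_*=\infty$, and $y=O(t^2)$.

Second, Proposition 3 now gives $\Lambda'\le Ct^4e^{-2t}$ for large $t$. As $\Lambda\ge1$, it converges to a finite limit $\nu\ge1$. Then (13) gives $y=O(t)$. Finally,
$$|(\log\ell)'+\Lambda|=\frac{|\langle uN(u)-2\Phi(u)\rangle|}{\ell^2}\le\frac{\|N(u)\|}{\ell}=O(te^{-t}),$$
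so $-(\log\ell)'\to\nu$.

This proves the proposition for $\sigma>0$. If $\sigma=0$, then $B=I$ and $-(\log\ell)'=1+O(te^{-t})$, so $\nu=1$ and $y$ is bounded. ∎

*Proof of Theorem 1.* Propositions 3 and 4 give
$$\|N(u_t)\|+\|u_th_te^{q|h_t|}\|\le C\eta(t)\ell(t)\tag{14}$$
for $t\ge T$, with $T$ large. Enlarging $T$, we also have
$$e^{-(\nu+1/8)(s-t)}\le\frac{\ell(s)}{\ell(t)}\le e^{-(\nu-1/8)(s-t)}\qquad(s\ge t\ge T).\tag{15}$$

*Low frequencies.* Let $\Pi$ be the spectral projection of $B$ onto $[1,\nu+\frac34]$. Then $\frac d{dt}(e^{tB}\Pi u_t)=-e^{tB}\Pi N(u_t)$, which is integrable at infinity by (14) and (15). Define
$$\varphi=\lim_{t\to\infty}e^{tB}\Pi u_t .$$
We have $\langle\varphi\rangle=\lim e^t\langle u_t\rangle=0$, and
$$\|\Pi u_t-e^{-tB}\varphi\|\le C\ell(t)\int_t^\infty e^{7(s-t)/8}\eta(s)\,ds\le C\eta(t)\ell(t).\tag{16}$$

*High frequencies.* Duhamel's formula and the lower bound in (15) give
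$$\|(I-\Pi)u_t\|\le e^{-(\nu+3/4)(t-T)}\ell(T)+C\int_T^te^{-(\nu+3/4)(t-s)}\eta(s)\ell(s)\,ds\le Ce^{-5t/8}\ell(t).\tag{17}$$
The two parts are orthogonal, so the error (17) enters $\ell^2$ squared. Since $e^{-5t/4}\le\eta$,
$$e^{-2t}\operatorname{Var}_\pi(P_{\sigma t}\varphi)=\|e^{-tB}\varphi\|^2=\ell^2\,(1+O(\eta)).\tag{18}$$
In particular $\varphi\neq0$.

*The divergences.* By (10) and (15), $m=\langle u_t\rangle$ satisfies $0\le m\le C\ell^2$, because $2(\nu-\frac18)>1$. Treating $|h|\le1$, $h>1$ and $h<-1$ separately, one finds
$$\big|N(u)-\tfrac12u^2\big|+\big|f^q-1-qu-\tfrac12q(q-1)u^2\big|\le Cu^2|h|e^{q|h|}.$$
By Cauchy–Schwarz and (14), the right side has mean $O(\eta\ell^2)$. Now
$$\mathrm{KL}(\rho_t\|\pi)=\frac{\langle N(u)\rangle+m}{1+m}-\log(1+m),\qquad \mathcal R_q(\rho_t\|\pi)=\frac{\log\langle f^q\rangle-q\log(1+m)}{q-1}\quad(q>1).$$
The terms linear in $m$ cancel. For all $q\ge1$ this leaves
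$$\mathcal R_q(\rho_t\|\pi)=\tfrac q2\ell^2+O(\eta\ell^2+\ell^4).$$
Since $\ell^2=O(e^{-2t})$, (18) yields (7).

The claim about $\rho_t/\pi-1=(u-m)/(1+m)$ follows from (16) and (17). If $\sigma=0$, then $\Pi=I$ and $f_t=\exp(e^{-t}(\log\frac{\rho_0}{\pi}+c))$. Thus $\varphi=\lim e^tu_t=\log\frac{\rho_0}\pi+c$, and $c$ is determined by $\langle\varphi\rangle=0$. ∎

### 3.2 Proof of Theorem 2

We first expand the density. We show by induction on the integer $\gamma\ge1$ that the $\xi_\mu$ with $\mu<\gamma$ can be chosen so that
$$u_t=\sum_{\mu\in S,\ \mu<\gamma}U_\mu(t)e^{-\mu t}+\tilde O(e^{-\gamma t}).\tag{19}$$
For $\gamma=1$ this is Proposition 2.

Assume (19). For $J\ge2$, uniformly in $u\ge-1$,
$$N(u)=\sum_{j=2}^J\frac{(-1)^j}{j(j-1)}u^j+O(|u|^{J+1}).$$
Take $J\ge\gamma$. Both $u$ and the sum in (19) are $\tilde O(e^{-t})$. By Hölder's inequality, replacing one by the other in $u^j$, $j\ge2$, costs $\tilde O(e^{-(\gamma+1)t})$. Hence
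$$-N(u_t)=\sum_{\mu<\gamma+1}F_\mu(t)e^{-\mu t}+\tilde O(e^{-(\gamma+1)t}).$$
These $F_\mu$ involve only the $U_{\mu'}$ with $\mu'<\gamma$, because $\min S>1$.

For $\gamma\le\mu<\gamma+1$, define $U_\mu$ by (5) with $\xi_\mu=0$ for the moment. Put $v=u-\sum_{\mu<\gamma+1}U_\mu e^{-\mu t}$. Then $v=\tilde O(e^{-\gamma t})$ and $\partial_tv+Bv=\tilde O(e^{-(\gamma+1)t})$. Lemma 2(b) gives
$$v_t=\sum_{\mu<\gamma+1}\zeta_\mu e^{-\mu t}+\tilde O(e^{-(\gamma+1)t}),\qquad\zeta_\mu=\lim_{t\to\infty}e^{\mu t}Q_\mu v_t ,$$
where the sum runs over eigenvalues of $B$.

The terms with $\mu<\gamma$ vanish because $v=\tilde O(e^{-\gamma t})$. The term with $\mu=1$ vanishes because $e^t\langle u_t\rangle\to0$. Set $\xi_\mu=\zeta_\mu$ for the remaining ones. This does not change any $F_\mu$ with $\mu<\gamma+1$, and it proves (19) for $\gamma+1$. Thus $u\sim U$.

For integers $J\ge q$ we have $(1+u)^q=\sum_{j\le J}\binom qju^j+O(|u|^{J+1})$, uniformly in $u\ge-1$. Together with the expansion of $N$, this gives
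$$\langle f^q\rangle\sim\langle e^{qH}\rangle,\qquad\langle f\log f\rangle\sim\langle He^H\rangle .$$
The right sides are formal series, so no integrability of $\log f$ is needed. The relation between moments and cumulants gives the formal identity
$$\mathcal K(q):=\log\langle e^{qH}\rangle=\sum_{n\ge1}\frac{q^n}{n!}\kappa_n(H).$$
Therefore $\mathcal R_q\sim(\mathcal K(q)-q\mathcal K(1))/(q-1)$ for $q>1$, and $\mathrm{KL}\sim\mathcal K'(1)-\mathcal K(1)$. In both cases the series is $\sum_{n\ge2}c_n(q)\kappa_n(H)$, and multilinearity gives (8).

If all $\xi_\mu$ vanish, then $U=0$ and $\ell$ decays faster than every exponential. Under (M) and (N), this contradicts Proposition 4.

It remains to prove (9). By (5), $H_\mu=U_\mu=\xi_\mu$ for $\mu<2\nu$, and these functions are centered and mutually orthogonal. Also $F_{2\nu}=-\frac12\xi_\nu^2$ and $H_{2\nu}=U_{2\nu}-\frac12\xi_\nu^2$. Since $G_{2\nu}\xi_\nu=-\xi_\nu/\nu$ and $Q_{2\nu}\xi_\nu=0$,
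$$\kappa(H_\nu,H_{2\nu})=\Big(\frac1{2\nu}-\frac12\Big)\langle\xi_\nu^3\rangle .$$
Up to exponent $3\nu$, the terms of (8) come from the pairs $(\mu,\mu)$, the pairs $(\nu,2\nu)$ and $(2\nu,\nu)$, and the triple $(\nu,\nu,\nu)$. Substituting $c_2(q)=q/2$ and $c_3(q)=q(q+1)/6$ gives (9). ∎

### 3.3 Proof of Theorem 3

For $0<z\le1$ let $M(z)=\langle e^{zY}\rangle\in(0,1]$, set $M(0)=1$, and put $K=\log M$. As in Domingo-Enrich and Pooladian (2023, Proposition 2), substituting $f_t=\exp(e^{-t}Y)$ gives $\mathcal R_q(\rho_t\|\pi)=D(e^{-t})$ for large $t$, where
$$D(z)=zK'(z)-K(z)\quad(q=1),\qquad D(z)=\frac{K(qz)-qK(z)}{q-1}\quad(q>1).$$

Assume (i). For $z\in[0,\frac12]$ we have $|Y|^ne^{zY}\le|Y|^n+Ce^Y$. By dominated convergence, $M$ and $K$ are $C^n$ on $[0,\frac12]$, with $M^{(j)}(0)=\langle Y^j\rangle$. Taylor's theorem gives the stated expansion, and hence (ii).

Assume (ii). The function $k(z)=K(z)/z$ is nondecreasing by Jensen's inequality, and
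$$k'(z)=\frac{D(z)}{z^2}\quad(q=1),\qquad k(qz)-k(z)=\frac{(q-1)D(z)}{qz}\quad(q>1).$$
Integrate the first identity, or sum the second over the points $zq^{-i}$, $i\ge1$. This shows that $k(0+)$ is finite and
$$K(z)=k(0+)z+\sum_{j=2}^{n-1}\frac{a_j}{j!\,c_j(q)}z^j+O(z^n).\tag{20}$$
So $M(z)$ is a polynomial of degree less than $n$, with constant term $1$, plus $O(z^n)$. An $n$th finite difference annihilates the polynomial:
$$\langle(e^{zY}-1)^n\rangle=\sum_{i=0}^n(-1)^{n-i}\binom niM(iz)=O(z^n).$$
On $\{Y>0\}$ the integrand is at most $z^nY^ne^{nzY}\le Cz^ne^Y$ when $nz\le\frac12$. Hence $\langle(1-e^{zY})^n\mathbf 1_{Y<0}\rangle=O(z^n)$. Dividing by $z^n$ and applying Fatou's lemma gives $Y^-\in L^n$. Since $\langle e^Y\rangle=1$, (i) follows.

For $\sigma=0$, condition (M) says that $\langle e^{-\varepsilon Y}\rangle<\infty$ for some $\varepsilon>0$. In that case $K$ and $D$ are holomorphic near $0$, and the series converges.

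Conversely, suppose that $D$ equals a convergent series $\sum_{j\ge2}a_jz^j$ for small $z>0$. The derivation of (20) shows that $K$, and hence $M$, extends holomorphically to a neighborhood of $0$. By the first part, all moments of $Y$ are finite and equal the derivatives of $M$ at $0$. Cauchy's estimates give $\langle Y^{2j}\rangle\le C^{2j}(2j)!$ for $j\ge1$. Thus $\langle\cosh\varepsilon Y\rangle<\infty$ for small $\varepsilon$, which gives (M). ∎

## 4 Examples

**Assumptions (A1) and (A2).** On $\mathbb R$, take
$$\pi(x)\propto(e+|x|)^{-1}\big(\log(e+|x|)\big)^{-r},\qquad\rho_0\propto\pi^2 .$$
Under $\pi$, the variable $W=\log(e+|x|)$ has density proportional to $w^{-r}$ on $[1,\infty)$. Up to additive constants, $V_*=-Y=W+r\log W$. So (A1) and (A2) hold for $r>2$.

For $r=4$ we have $Y\in L^2\setminus L^3$, and (1) fails by Theorem 3. For $r=3$ the divergence is not even $O(e^{-2t})$. In the other direction, $\pi=\mathcal N(0,1)$ and $\rho_0=x^2\pi$ violate (A2) but satisfy (M).

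**Every eigenvalue occurs.** The following proposition is proved in Appendix A.

**Proposition 5.** *Assume (D). Let $\nu>1$ be an eigenvalue of $B$, with eigenfunction $\zeta$. For all small $c>0$ there is $\rho_0$, with $\log(\rho_0/\pi)$ bounded, for which $\xi_\nu=c\zeta$ and $\xi_\mu=0$ for $\mu<\nu$.*

Under an LSI, the decay exponents of trajectories satisfying (N) are therefore exactly the numbers $2(1+\sigma\lambda_k)$, $k\ge1$. Recall that $\lambda_1\ge1/C_{\mathtt{LSI}}$. For $\sigma=1$, the exponent $2+2/C_{\mathtt{LSI}}$ suggested by the simulations of Domingo-Enrich and Pooladian thus occurs if and only if $\lambda_1=1/C_{\mathtt{LSI}}$.

**Powers of $t$ occur.** Take the uniform target on the unit circle and $\sigma=\frac12$. The eigenvalues of $B$ are $1,\frac32,3,\frac{11}2,\dots$. By Proposition 5 we can arrange that $\xi_{3/2}=c\cos x$ with $c>0$.

Then $F_3=-\frac{c^2}4(1+\cos2x)$, so $H_3$ equals $-\frac{c^2}4t\cos2x$ plus a function independent of $t$. Since $\frac92$ is not an eigenvalue, $H_{9/2}$ has degree at most one. The coefficient of $e^{-6t}$ in the expansion of the KL divergence is therefore a quadratic polynomial with leading term $c^4t^2/64$. Pure exponentials, which suffice for the FR flow, do not suffice in (8).

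## 5 Conclusion

The cumulant expansion of the KL and Rényi divergences does not depend on having a closed formula for the flow. Its leading term persists under diffusion for any target, given (M), and all its terms persist when the spectrum is discrete. Without diffusion, each order is equivalent to one moment of the initial log-density ratio. We leave open the form of the higher terms when $A$ has continuous spectrum, and quantitative bounds on the time after which the leading term dominates.

## References

- S. Agmon and L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Comm. Pure Appl. Math.* 20, 1967.
- D. Bakry. L'hypercontractivité et son utilisation en théorie des semigroupes. In *Lecture Notes in Math.* 1581, Springer, 1994.
- H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.
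- Y. Chen, D. Z. Huang, J. Huang, S. Reich and A. M. Stuart. Sampling via gradient flows in the space of probability measures. arXiv preprint, 2023.
- F. R. Crucinio and S. Pathiraja. An operator splitting analysis of Wasserstein–Fisher–Rao gradient flows. arXiv:2511.18060, 2025.
- F. R. Crucinio and S. Pathiraja. Preservation of log-concavity and convergence of Wasserstein–Fisher–Rao gradient flows. arXiv:2609.18118, 2026.
- E. B. Davies. *Heat Kernels and Spectral Theory*. Cambridge University Press, 1989.
- C. Domingo-Enrich and A.-A. Pooladian. An explicit expansion of the Kullback–Leibler divergence along its Fisher–Rao gradient flow. arXiv:2302.12229, version of February 2023.
- C. Foias and J.-C. Saut. Asymptotic behavior, as $t\to+\infty$, of solutions of Navier–Stokes equations and nonlinear spectral manifolds. *Indiana Univ. Math. J.* 33, 1984.
- C. Foias and J.-C. Saut. Linearization and normal form of the Navier–Stokes equations with potential forces. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 4, 1987.
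- J.-M. Ghidaglia. Long time behaviour of solutions of abstract inequalities: applications to thermo-hydraulic and magnetohydrodynamic equations. *J. Differential Equations* 61, 1986.
- R. Jordan, D. Kinderlehrer and F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.* 29, 1998.
- M. Liero, A. Mielke, O. Tse and J.-J. Zhu. Evolution of Gaussians in the Hellinger–Kantorovich–Boltzmann gradient flow. arXiv preprint, 2025.
- Y. Lu, J. Lu and J. Nolen. Accelerating Langevin sampling with birth-death. arXiv:1905.09863, 2019.
- Y. Lu, D. Slepčev and L. Wang. Birth-death dynamics for sampling: global convergence, approximations and their asymptotics. arXiv:2211.00450, 2022.
- E. Mossel, K. Oleszkiewicz and A. Sen. On reverse hypercontractivity. *Geom. Funct. Anal.* 23, 2013.

## Appendix A. Remaining proofs

We begin with a standard form of Kato's inequality.

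**Lemma 1.** *Let $v$ be a mild solution of $\partial_tv=-\sigma Av+F$, with $v_0\in L^1$ and $F\in L^1([0,T];L^1)$. Let $j$ be convex and Lipschitz, with left derivative $j'$. For $0\le s\le t\le T$,*
$$\langle j(v_t)\rangle-\langle j(v_s)\rangle\le\int_s^t\langle j'(v_\tau)F_\tau\rangle\,d\tau .$$

*Proof.* Suppose first that $j$ is smooth with $j''$ bounded. For square-integrable data, use the chain rule and $\langle j'(v)Av\rangle=\langle j''(v)|\nabla v|^2\rangle\ge0$. Integrable data follow by density, since the solutions converge in $C([0,T];L^1)$ and $j'$ is bounded and continuous. For general $j$, mollify from the left. The approximations converge uniformly, and their derivatives converge boundedly and pointwise to $j'$. ∎

*Proof of Proposition 1.* Write $\beta(x)=x\log x$, a convex and superadditive function on $[0,\infty)$.

*Uniqueness.* For two solutions $f,\tilde f$, put $x(t)=\langle(f_t-\tilde f_t)^+\rangle$. Lemma 1, superadditivity and Jensen's inequality give, in the sense of distributions,
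$$x'\le-\langle(\beta(f)-\beta(\tilde f))\mathbf 1_{f>\tilde f}\rangle\le-\langle\beta((f-\tilde f)^+)\rangle\le-\beta(x).$$
Compare $x$ with the positive solutions $(x(0)+\delta)^{e^{-t}}$ of $x'=-\beta(x)$, and let $\delta\to0$. By symmetry,
$$\|f_t-\tilde f_t\|_1\le2\|f_0-\tilde f_0\|_1^{e^{-t}}.\tag{21}$$

*Bounded data.* Suppose $1/k\le f_0\le k$, with $k\ge2$. Replace $\beta$ by the Lipschitz function that agrees with it on $[1/k,k]$ and is constant on each side. Picard iteration gives a global solution in $L^2$. Since $\beta(1/k)<0<\beta(k)$, Lemma 1 applied to $(f-k)^+$ and $(1/k-f)^+$ keeps this solution in $[1/k,k]$. It therefore solves (2).

With $p_t=pe^t$, the terms containing $\log f$ cancel in the following derivative:
$$\frac d{dt}\langle f^{p_t}\rangle=-\sigma p_t(p_t-1)\langle f^{p_t-2}|\nabla f|^2\rangle\le0 .$$
For $\sigma=0$ the right side is read as zero. This is (3) with $s=0$.

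*General data.* Let $f^{(k)}$ start from $\min(\max(f_0,1/k),k)$. By (21), these solutions converge in $C([0,T];L^1)$ to some $f$. Inequality (3) with $s=0$ passes to the limit, by Fatou's lemma on the left and domination by $1+f_0^p$ on the right.

For $s>0$, the $f^{(k)}_t$ are bounded in $L^{e^s}$ on $[s,T]$. So $\beta(f^{(k)})$ is uniformly integrable there, and Duhamel's formula from time $s$ passes to the limit. Moreover,
$$\int_0^T\langle\beta(f_t^{(k)})\rangle\,dt=\langle f_0^{(k)}\rangle-\langle f_T^{(k)}\rangle\le1+\langle f_0\rangle .$$
Since $\beta\ge-1/e$, Fatou's lemma gives $\beta(f)\in L^1([0,T];L^1)$. We may now let $s\to0$, so $f$ is a solution. Uniqueness lets us restart at any time, which gives (3) for all $s$.

*Lower bound.* Apply Lemma 1 to the positive part of $v_t=P_{\sigma t}\min(f_0,1)-f_t$. Where $v_t>0$ we have $f_t<1$, so the source $\beta(f_t)$ is nonpositive there. Since $v_0\le0$, we get $v_t\le0$. ∎

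For the next lemma we use the following result (Davies, 1989, Theorem 1.6.3). If a symmetric Markov semigroup is compact on $L^2$ at all positive times, then it is compact on $L^p$ for $1<p<\infty$, and its $L^2$ eigenfunctions belong to all these spaces.

**Lemma 2.** *Assume (D). Let $2\le p<\infty$, and let $\Pi_\gamma$ be the spectral projection of $B$ onto $(-\infty,\gamma)$.*

*(a) The operators $Q_\mu$ and $G_\mu$ are bounded on $L^p$. For every $\delta>0$,*
$$\|e^{-tB}(I-\Pi_\gamma)\|_{L^p\to L^p}\le Ce^{-(\gamma-\delta)t}.$$

*(b) Suppose that $v=\tilde O(1)$ is a mild solution of $\partial_tv+Bv=F$ for large $t$, with $F=\tilde O(e^{-\gamma t})$. Then $\zeta_\mu=\lim e^{\mu t}Q_\mu v_t$ exists for each eigenvalue $\mu<\gamma$, and*
$$v_t=\sum_{\mu<\gamma}\zeta_\mu e^{-\mu t}+\tilde O(e^{-\gamma t}).$$

*Proof.* (a) Eigenspaces are finite-dimensional subspaces of $L^p\subset L^2$, so $Q_\mu$ and $\Pi_\gamma$ are bounded on $L^p$. The operator $e^{-B}(I-\Pi_\gamma)$ is compact on $L^p$, and its eigenfunctions there are also $L^2$ eigenfunctions. Its spectral radius is thus at most $e^{-\gamma}$, which gives the decay estimate. Finally, $G_\mu$ is a finite combination of eigenprojections plus $\int_0^\infty e^{\mu t}e^{-tB}(I-\Pi_{\mu+1})\,dt$.

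(b) For $\mu<\gamma$, the derivative of $e^{\mu t}Q_\mu v_t$ is integrable at infinity, and
$$Q_\mu v_t=e^{-\mu t}\zeta_\mu-\int_t^\infty e^{\mu(s-t)}Q_\mu F_s\,ds .$$
The integral is $\tilde O(e^{-\gamma t})$. For $(I-\Pi_\gamma)v$, apply (a) in Duhamel's formula, started at a large time that depends on $p$. ∎

**Lemma 3.** *If $\sigma>0$ and $\pi$ satisfies an LSI, then (D) holds, and (M) holds for every $\rho_0$.*

*Proof.* A sequence with $\langle v_k^2+|\nabla v_k|^2\rangle$ bounded has an almost everywhere convergent subsequence, by Rellich's theorem and the local boundedness of $V_*$. The LSI makes $(v_k^2)$ uniformly integrable, so this subsequence converges in $L^2$. This proves (D).

An LSI also implies reverse hypercontractivity (Bakry, 1994; see also Mossel et al., 2013). We need one case: there is $\tau<\infty$ such that
$$\langle(P_\tau\psi)^{-1}\rangle^{-1}\ge\langle\psi^{1/2}\rangle^2$$
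for every bounded $\psi\ge0$. Take $\psi=\min(f_0,1)$. The lower bound in Proposition 1 gives (M) with $s=\tau/\sigma$ and $\varepsilon=1$. ∎

**Lemma 4.** *Under (D), $u=\tilde O(e^{-t})$ for every $f_0\ge0$ with $\langle f_0\rangle=1$.*

*Proof.* Fix $p\ge2$. When $pe^{-t}\le1$, concavity gives $f\le1+pe^{-t}f^{e^t/p}$. By (3), $\|u_t^+\|_p\le pe^{-t}$.

For the negative part, put $\psi=\min(f_0,1)$ and $\theta=\langle\psi\rangle\in(0,1]$. On $\{f\le1\}$ we have $f\log f\le-fu^-$, and $f_t\ge P_{\sigma t}\psi$ everywhere. Apply Lemma 1 with $j(x)=((1-x)^+)^p$, extended affinely to $x<0$. In the sense of distributions,
$$\frac d{dt}\langle(u^-)^p\rangle\le-p\langle(u^-)^pP_{\sigma t}\psi\rangle\le-\frac{p\theta}2\langle(u^-)^p\rangle+p\,\pi\big(P_{\sigma t}\psi<\theta/2\big).$$
By Lemma 2(a), $\|P_{\sigma t}\psi-\theta\|_r=O(e^{-\sigma\lambda_1t/2})$ for every $r<\infty$. Markov's inequality shows that the last term decays faster than every exponential. Grönwall's lemma then gives $\|u_t^-\|_p=O(e^{-\theta t/2})$.

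Thus $u=\tilde O(e^{-\gamma t})$ with $\gamma=\theta/2$. Since $0\le N(u)\le u^2$, Lemma 2(b) improves any such $\gamma$ to $\min(1,2\gamma)$. Finitely many repetitions finish the proof. ∎

*Proof of Proposition 5.* We use a Lyapunov–Perron fixed point. Let $\Pi$ be the spectral projection of $B$ onto $[1,\nu]$. Its range is finite-dimensional and $L^\infty$ is dense in $L^2$. So there is a linear map $Z:\operatorname{ran}\Pi\to L^\infty$ with $\Pi Z=I$.

For $u\in C([0,\infty);L^2)$ put
$$\|u\|_*=\sup_{t\ge0}\big(e^t\|u_t\|_\infty+e^{\nu t}\|u_t\|\big).$$
On the complete ball $\|u\|_*\le\delta$, with $\delta\le\frac12$, define
$$(\mathcal Tu)_t=e^{-tB}Z\Big(c\zeta+\int_0^\infty e^{sB}\Pi N(u_s)\,ds\Big)-\int_0^te^{-(t-s)B}N(u_s)\,ds .$$
We have $\|N(u_s)\|_\infty\le\delta^2e^{-2s}$ and $\|N(u_s)\|\le\delta^2e^{-(\nu+1)s}$. Since $P_t$ contracts $L^\infty$, it follows that $e^t\|(\mathcal Tu)_t\|_\infty\le C(c+\delta^2)$. The spectral theorem gives the same bound for $e^{\nu t}\|(I-\Pi)(\mathcal Tu)_t\|$. For the remaining part,
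$$\Pi(\mathcal Tu)_t=ce^{-\nu t}\zeta+\int_t^\infty e^{(s-t)B}\Pi N(u_s)\,ds,\tag{22}$$
and the integral has $L^2$ norm at most $\delta^2e^{-(\nu+1)t}$. Hence $\|\mathcal Tu\|_*\le C(c+\delta^2)$.

Since $|N'(u)|\le2|u|$ for $|u|\le\frac12$, the same estimates show that $\mathcal T$ is $C\delta$-Lipschitz. Choose $\delta$ small and then $c$ small. Then $\mathcal T$ has a fixed point $u$, and $f=1+u$ solves (2) with $\frac12\le f_0\le\frac32$.

Take $\rho_0\propto f_0\pi$. By (22), $e^t\langle u_t\rangle\to0$, so $f_0$ has the scale of Proposition 2. The bound $\|u_t\|=O(e^{-\nu t})$ and (19) force $\xi_\mu=0$ for $\mu<\nu$. Then (22) gives $\xi_\nu=c\zeta$. ∎
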